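# EXPLAINING A 0–1 MATRIX WITH FEW ITEMSETS: NP^PP-HARDNESS OF APPROXIMATION FOR THE EXACT MIN-P TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** A significant data set can be explained by constraining the null hypothesis until the significance disappears. Lijffijt, Papapetrou, Vuokko and Puolamäki proved that choosing the fewest constraints is NP-hard over arbitrary sample spaces. We determine the complexity of the problem in their application to 0–1 matrices. The margins are fixed, the constraints are the frequent itemsets of size two and three, and the test statistic is the smallest exact itemset p-value under the current constraints. The decision problem is $\mathrm{NP}^{\mathrm{PP}}$-complete for every fixed significance level and relative support threshold. With $N$ inequivalent constraints, it is also $\mathrm{NP}^{\mathrm{PP}}$-hard to approximate either the size of the smallest explanation or the best global p-value within $N^{1-\varepsilon}$. The first exponent is optimal, and so is the second unless the polynomial hierarchy collapses.

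**Keywords:** Hypothesis testing, swap randomization, frequent itemsets, hardness of approximation.

## 1 INTRODUCTION

Rejecting a null hypothesis says little about what is unusual in the data. Lijffijt et al. [9] proposed to look for a smallest set of patterns which, once held fixed, make the data look typical. Their main theorem states that this is NP-hard.

Their reduction turns the elements of a set cover instance into samples. When the samples and their test statistics are listed in this way, the decision problem is in NP. In applications, however, the input is a single data set, and the samples, constraints and statistic are all derived from it. The theorem does not say how hard that problem is.

We answer this question for the frequent itemset setting of [9, Section 5.2], with exact p-values. Let $N$ be the number of inequivalent constraints. Our contributions are:

- a proof that the decision problem is $\mathrm{NP}^{\mathrm{PP}}$-complete for every fixed significance level and relative support threshold,
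- a proof that, for $a+b<1$ and $0<\varepsilon<a$, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to tell whether $N^{\varepsilon}$ itemsets give p-value $1$ or every set of at most $N^a$ itemsets gives p-value at most $N^{-b}$,
- upper bounds showing that $a$ cannot reach $1$, and that $b$ cannot exceed $1$ unless the polynomial hierarchy collapses, and
- $\Sigma_2^p$-hardness of approximating the best p-value within an exponential factor, also when the statistic is simply the total support.

Section 2 outlines the setting and the argument, and Section 3 reviews earlier results. Section 4 contains the definitions and the main theorem. Section 5 treats exponential factors.

## 2 FRAMEWORK

An analyst compares a 0–1 matrix with random matrices having the same margins. Each frequent itemset gets a p-value, and the smallest of these is the test statistic. The global p-value is thus the min-p correction for multiple testing [17]. The analyst may freeze the frequencies of some itemsets, after which all p-values are recomputed. The goal is a large global p-value with few frozen itemsets.

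Our reduction builds a matrix with two blocks. In the first block, the analyst is forced to freeze the edges of a graph. One long row then behaves as a random clique or near-clique, and freezing triples amounts to choosing a truth assignment. The number of solutions extending that assignment slightly shifts the p-value shared by many *witness* pairs. Freezing some of the witnesses only makes the others more significant.

The second block supplies a reference value. If the witness p-value reaches it, the global p-value is $1$. Otherwise the global p-value is polynomially small. An exact counting question is thereby turned into a wide gap.

## 3 RELATED WORK

The closest result is in the journal version of [9], where Lijffijt, Papapetrou and Puolamäki [8] show that the general problem is NP-hard and has no efficient algorithm with a finite approximation ratio. Our lower bounds are for higher complexity classes, and they hold for one concrete null model.

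That model is swap randomization [4], whose Markov chain was recently shown to mix rapidly for all margins [3]. Hanhijärvi et al. [5] added itemset constraints and proved that uniform sampling in polynomial time would then imply RP = NP. Tatti [14] proved PP-hardness of maximum entropy frequency queries. In both results the constraints are given rather than selected.

Wäldchen et al. [16] proved that finding few input bits which make a circuit's output likely is $\mathrm{NP}^{\mathrm{PP}}$-complete. Their problem fits the framework of [9], so exact $\mathrm{NP}^{\mathrm{PP}}$-hardness is known when an arbitrary circuit may serve as the statistic. Their inapproximability result is NP-hardness. Kozachinskiy [7] extended it to decision trees, assuming that SAT has no quasi-polynomial algorithm. Here the statistic is prescribed, and the approximation problem itself is $\mathrm{NP}^{\mathrm{PP}}$-hard.

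We borrow several tools: the doubling of variables into literals [16], cliques of consistent local assignments [2], the switching method [11], and blocks forced by the margins [12]. Section 5 follows the pattern of $\Sigma_2^p$-hardness proofs for defining sets [1, 6].

## 4 THEORY

### 4.1 Formal Definitions

Let $D$ be a 0–1 matrix. We identify a row with the set of columns in which it has a one. The sample space $\Omega$ consists of the matrices with the row and column sums of $D$. The frequency $fr(X,\omega)$ is the number of rows of $\omega$ containing the itemset $X$.

Fix a rational support threshold $\sigma\in(0,1)$. Let $\mathcal F$ be the family of itemsets of size two or three contained in at least a fraction $\sigma$ of the rows of $D$. For $I\subseteq\mathcal F$, let $Pr_I$ be the uniform distribution on
$$\Omega_I=\{\omega\in\Omega : fr(X,\omega)=fr(X,D)\text{ for all }X\in I\}.$$
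The itemset p-values, the test statistic and the global p-value are
$$p_X^I(\omega)=Pr_I\big(fr(X,\cdot)\ge fr(X,\omega)\big),\qquad T(\omega)=-\min_{X\in\mathcal F}p_X^I(\omega),\qquad p(I)=Pr_I\big(T\ge T(D)\big).$$
This is Equation (9) of [9], with exact probabilities in place of Monte Carlo estimates. The statistic depends on $I$, as [9] permits. If it did not, freezing the most significant itemset would always give $p(I)=1$.

Two itemsets are *equivalent* if their frequencies differ by a constant on $\Omega$. They then define the same constraint and have the same p-values. Let $N$ be the number of equivalence classes in $\mathcal F$, and put $q(I)=\min_X p_X^I(D)$.

Each event $p_X^I(\omega)\le q(I)$ has probability at most $q(I)$, with equality for a minimizing $X$. Their union has probability $p(I)$, so
$$q(I)\le p(I)\le N\,q(I).\tag{1}$$

The value of $\sigma$ plays no role in our reductions. Given a matrix with $m_0$ rows, append the least number $j\ge0$ of all-one rows for which $\sigma(m_0+j)\le j+1$. Then $j=O(m_0)$ and $j<\sigma(m_0+j)$. The new rows are the same in every sample, and an itemset is frequent exactly when an original row contains it. From now on we leave these rows implicit.

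### 4.2 Example

Let $R$ have $g\ge3$ columns of sum one, one row of size two, and $g-2$ rows of size one. Suppose that all $Q=\binom g2$ pairs are tested. Each pair forms the row of size two in the same number of samples. Hence:

- **(R1)** Without constraints, every sample has a pair whose p-value is exactly $1/Q$.
- **(R2)** Under any constraints, no sample has a pair with p-value below $1/Q$.

This matrix will be our reference block.

### 4.3 Problem Definitions

The three problems of [9] take the following form. The input is $D$ and the stated parameters.

**Problem 1 (Maximization).** *Given $k$, maximize $p(I)$ subject to $|I|\le k$.*

**Problem 2 (Minimal Set).** *Given $\alpha$, minimize $|I|$ subject to $p(I)\ge\alpha$.*

**Problem 3 (Decision).** *Given $k$ and $\alpha$, decide whether some $I$ has $|I|\le k$ and $p(I)\ge\alpha$.*

### 4.4 NP^PP-hardness

**Theorem 4.** *Fix positive rationals $a,b,\varepsilon$ with $a+b<1$ and $\varepsilon<a$. Given $D$ and $k\le N^{\varepsilon}$, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to distinguish between the following cases:*

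1. *some $I$ with $|I|=k$ has $p(I)=1$;*
2. *every $I$ with $|I|\le N^a$ has $p(I)\le N^{-b}$.*

*This holds even when $D$ has at most $N$ rows and at most $N$ columns.*

The proof occupies Sections 4.5–4.8. We reduce from E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [10]. Its input is a formula $\varphi(x,y)$, and it asks whether some $x$ satisfies
$$c(x):=|\{y:\varphi(x,y)=1\}|>2^{\ell-1},$$
where $y\in\{0,1\}^\ell$. By adding unused variables, we assume that $x\in\{0,1\}^\ell$, that $\varphi$ has size at most $\ell$, and that $\ell$ exceeds any required constant.

### 4.5 Graph Matrices

**Definition 5.** Let $G=(V,E)$ be a graph. Let $S_0\subseteq V$ have size $r\ge3$, with every vertex of $S_0$ having a neighbour in $S_0$. Let $M\ge2$, $L\ge0$ and $A\ge2L$ be integers. The columns of the *graph matrix* $P$ are $V$ and $A$ further *unit columns*, which we regard as isolated vertices. Write $d_S(v)$ for the number of neighbours of $v$ in $S$. The rows of $P$ are:

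- the *long row* $S_0$;
- $M$ copies of each edge, or $M-1$ copies if the edge lies in $S_0$;
- $L$ disjoint pairs of unit columns, called *witnesses*;
- $d_{S_0}(v)-1$ copies of $\{v\}$ for each $v\in S_0$;
- one row $\{f\}$ for each remaining unit column $f$, called a *filler*.

Every edge has frequency $M$, a column $v\in V$ has sum $M\deg(v)$, and unit columns have sum one. The frequent itemsets of $P$ are the edges, the witnesses, and the pairs and triples inside $S_0$. Call this family $\mathcal F_0$. Until Section 4.8, samples and p-values refer to $P$, and $I\subseteq\mathcal F_0$.

Let $m_1$ and $m_2$ be the numbers of rows of size one and two. Let $\delta(S)$ be the number of non-adjacent pairs in $S$. The row sums determine the total frequency of all pairs, so in every sample
$$\sum_{|X|=2}fr(X,\omega)=M|E|+L+\delta(S_0).\tag{2}$$

We first show that an edge which is not frozen is highly significant.

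**Lemma 6.** *Let $A\ge2(2L+r+2m_2+1)$ and $\rho=8m_2(M|V|/A)^2$. If an edge $e$ is not in $I$, then $Pr_I(fr(e,\cdot)\ge M)\le\rho^{M-1}$.*

**Proof** Take $\omega\in\Omega_I$ in which $e=\{v,v'\}$ has frequency $i\ge2$. Some row equals $e$; take the first one. At least $A-2L-r-2m_2\ge A/2+1$ rows of size one contain fillers. Choose an ordered pair $\{f\},\{f'\}$ of these rows, and replace
$$\{v,v'\},\ \{f\},\ \{f'\}\qquad\text{by}\qquad\{f,f'\},\ \{v\},\ \{v'\}.$$
The margins are preserved. The only frequent itemset affected is $e$, whose frequency drops to $i-1$.

There are at least $A^2/4$ choices for this switching. A given result arises in at most $2m_2(M|V|)^2$ ways, since the three rows and the order of the fillers determine the switching. Thus $Pr_I(fr(e,\cdot)=i)\le\rho\,Pr_I(fr(e,\cdot)=i-1)$ for all $i\ge2$. Summing and iterating gives the claim. ∎

For an $r$-set $S$ of columns, let $W(S)$ count the samples with long row $S$ in which every edge has frequency $M$.

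**Lemma 7.** *Put $h=L+\delta(S_0)-\delta(S)$, and $s_v=d_S(v)-1$ for $v\in S\cap V$. If any of these numbers is negative, then $W(S)=0$. Otherwise*
$$W(S)=\gamma\,\frac{(2h+m_1)!\;\pi(S)}{M^{\delta(S)}\,h!\,2^h\prod_v s_v!},\tag{3}$$
*where $\gamma$ does not depend on $S$, and $\pi(S)$ is the probability defined in the proof.*

**Proof** An edge must occupy $M$ rows of size two, or $M-1$ if it lies in $S$. This leaves $h$ rows of size two. The edge rows can be placed in
$$\frac{m_2!\,M^{\binom r2-\delta(S)}}{h!\,M!^{|E|}}$$
ways. It remains to place $s_v$ *spare ones* for each $v\in S\cap V$, and the ones of the unit columns outside $S$.

Label these ones, and label the $2h+m_1$ remaining positions in the rows. Call a bijection between them *valid* if no row receives two ones from equal or adjacent columns. Let $\pi(S)$ be the fraction of bijections that are valid. Each sample corresponds to exactly $2^h\prod_v s_v!$ valid bijections. ∎

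### 4.6 Encoding the Formula

Let $0\le\lambda\le2^{4\ell}$ be an integer, to be chosen in Section 4.7. Take a circuit of fan-in two that accepts $(x,y,u)$ exactly when $\varphi(x,y)=1$ and $u<\lambda$, where $u$ is a $4\ell$-bit integer. It needs $O(\ell)$ gates. Pad it to exactly $\ell^2$ gates, inputs included.

Define a graph $H$ with $t=\ell^2+2\ell$ parts, each an independent set.

- Each gate has a part. It contains an *active* vertex for every locally correct assignment to the gate and its inputs. For the output gate we keep only assignments with value $1$.
- Each gate part also contains one *idle* vertex. A second idle vertex is added to $3\ell$ of the non-output gate parts.
- Each of the $2\ell$ literals on $x$ has a part with two vertices, *true* and *false*.

Vertices in different parts are adjacent, with two exceptions. An active vertex is not adjacent to an idle vertex. It is also not adjacent to an active or literal vertex that contradicts it.

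The $t$-cliques of $H$ are therefore of two kinds. The *active* cliques correspond bijectively to the accepted inputs. The *idle* cliques, of which there are $2^{5\ell}$, consist of arbitrary idle vertices and arbitrary literal vertices.

To obtain $G$, replace every vertex of $H$ by a *class* of $B=\ell^3$ mutually adjacent vertices, and join adjacent classes completely. Then delete one edge $e^*$ inside the class of the idle vertex of the output gate. Put $r=tB$, and note that $|V|\le6r$.

A set of columns is *regular* if it is the union of the classes of a $t$-clique of $H$. Active regular sets have $\delta=0$, and idle ones have $\delta=1$. Let $S_0$ be an idle regular set that uses all $2\ell$ true vertices.

**Lemma 8.** *Every irregular $r$-set of columns has $\delta(S)\ge B/2$. If $A>|V|$, at most $2^{6t}(4rA)^\delta$ such sets have $\delta(S)=\delta$.*

**Proof** Remove from $S$ its unit columns and one end of each non-adjacent pair inside $V$. This removes at most $\delta$ columns and leaves a clique $S'$. Let $S^*$ be the union of the classes that meet $S'$. There are at most $t$ of them, so $|S^*\setminus S'|\le\delta$.

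The set $S$ is determined by these classes, by $S^*\setminus S'$ and by $S\setminus S'$. This gives at most $2^{6t}(r+1)^\delta(|V|+A+1)^\delta$ possibilities, which proves the count.

If $\delta<B$, then $S'$ meets $t$ classes and $S^*$ is regular. Take $v\in S\setminus S^*$. Some class of $S^*$ contains no neighbour of $v$: the class in the part of $v$, or any class if $v$ is a unit column. That class has at least $B-\delta$ members in $S$. Hence $\delta\ge B-\delta$. ∎

### 4.7 Calibrating the Witnesses

Let $\kappa$ be a large integer constant, and set
$$M=3,\qquad g=\ell^\kappa,\qquad Q=\binom g2,\qquad L=\lfloor(2Q)^a\rfloor+1.$$
Let $A$ be the least integer for which $\tau:=\binom A2/Q$ is at least $L+\frac14$. Then $A=\Theta(\sqrt{LQ})=o(Q)$. Since $r=O(\ell^5)$, for large enough $\kappa$ and $\ell$ we have
$$r^3\le\min(L,Q^\varepsilon),\qquad100r^3L\le A\le2^{\ell/3},\qquad L+\tfrac14\le\tau\le L+\tfrac13.\tag{4}$$
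In particular $m_2\le2L$, $|\mathcal F_0|\le2L$, and $m_1=A-2L+r(r-2)-2\ge A/2$. The numbers $r,L,A,m_1$ do not depend on $\lambda$.

Let $Z(\omega)$ be the number of pairs of unit columns that share a row. For a regular set $S$, let $z(S)$ be the mean of $Z$ over the samples counted by $W(S)$.

**Lemma 9.** *For regular $S$ with $\delta(S)=i$, the values $W(S)=W_i$ and $z(S)=z_i$ depend only on $i$. The number*
$$\theta=\frac{W_1(\tau-z_1)}{W_0(z_0-\tau)}$$
*does not depend on $\lambda$ and is computable in polynomial time. Moreover,*
$$z_0-\tau>\tfrac12,\qquad2^{-\ell}\le\theta\le\frac{W_1}{W_0}\le1,\qquad\sum_{S\text{ irregular}}W(S)\le2^{-\ell}W_0.$$

**Proof** For regular $S$ we have $h=L+1-i$, and there are $s=r(r-2)-2i$ spare ones. Two spare ones may share a row only if $i=1$ and they belong to the two ends of $e^*$.

Consider the valid placements of the spare ones in which $j$ rows equal $e^*$ and $j'$ other rows of size two receive one spare one. Writing $(n)_j$ for the falling factorial, their number is
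$$\binom{r-3}{j}^2j!\,(h)_j\,2^j\cdot\binom{s-2j}{j'}(h-j)_{j'}\,2^{j'}\cdot(m_1)_{s-2j-j'},$$
where $j=0$ if $i=0$. Each has $Z=h-j-j'$, and the total number of placements is $(2h+m_1)_s$. Summing over $j$ and $j'$ gives $\pi(S)=\pi_i$ and $z_i$ in polynomial time. By (3),
$$\frac{W_1}{W_0}=\frac{2(L+1)(r-2)^2\,\pi_1}{3(2L+2+m_1)(2L+1+m_1)\,\pi_0}.$$
None of these expressions involves $\lambda$.

Under a uniform bijection, the expected number of spare ones in rows of size two is at most $2r^2(L+1)/A\le1/100$. Hence $\pi_i\ge0.99$ and $h-\frac1{50}\le z_i\le h$. By (4), it follows that
$$z_0-\tau>\tfrac12,\qquad\tfrac13\le\frac{\tau-z_1}{z_0-\tau}\le1,\qquad A^{-2}\le\frac{W_1}{W_0}\le1.$$
These give the bounds on $\theta$.

Now let $S$ be any $r$-set with $W(S)>0$, and put $\delta=\delta(S)$. Since $\sum_{v\in S}(r-1-d_S(v))=2\delta$, we have $((r-2)!)^r/\prod_v s_v!\le r^{2\delta}$. Thus (3) gives
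$$\frac{W(S)}{W_0}\le2\left(\frac{2(L+1)r^2}{3m_1^2}\right)^{\delta}\le2\left(\frac{3Lr^2}{A^2}\right)^{\delta}.$$
By Lemma 8 and (4), the sum of these ratios over irregular sets is at most
$$2^{6t+1}\sum_{\delta\ge B/2}\left(\frac{12r^3L}{A}\right)^\delta\le2^{6t+2-B}\le2^{-\ell}.\qquad∎$$

We complete the construction by setting
$$\Lambda=\frac{\theta\,2^{4\ell}}{2^{\ell-1}+\frac12},\qquad\lambda=\lfloor\Lambda\rfloor.$$
Lemma 9 gives $2^{2\ell}\le\Lambda\le2^{4\ell}$.

For $I\subseteq\mathcal F_0$, let $q_0(I)$ be the smallest itemset p-value of $P$. Let $Y$ be the set of vertices of $H$ whose classes meet a triple of $I$. Call $Y$ *consistent* if it consists of true vertices of literals, no two of them complementary. In that case, let $\bar c(Y)$ be the mean of $c(x)$ over the assignments $x$ satisfying these literals.

**Lemma 10.** *(a) If $|I|<L$ and $q_0(I)\ge1/Q$, then $Y$ is consistent and $\bar c(Y)>2^{\ell-1}$.*

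*(b) If $c(x)>2^{\ell-1}$ for some $x$, then some $I$ of size $|E|+\ell$ has $q_0(I)\ge1/Q$.*

**Proof** (a) We narrow down the form of $I$ in four steps.

*All edges are in $I$.* In Lemma 6 we have $\rho\le16L(18r/A)^2$. By (4), a missing edge would have p-value at most $\rho^2<2L/A^2\le1/Q$. Consequently, by (2), the non-edges have total frequency $L+1$ throughout $\Omega_I$. In particular $Z\le L+1$.

*No witness is in $I$.* Suppose that $I$ contains $j\ge1$ witnesses. As $j<L$, some witness is not in $I$. The $A-2j$ unit columns outside the frozen witnesses are exchangeable, so its p-value is at most $(L+1-j)/\binom{A-2j}2$. This is less than $1/Q$, because
$$\frac1Q\binom{A-2j}2\ge\tau\left(1-\frac{4j}{A-1}\right)\ge L+\frac14-\frac j8>L+1-j.$$
So $I$ contains no witness. By symmetry, every witness then has p-value $\mathbb E_I[Z]/\binom A2$. This is at least $1/Q$ exactly when
$$\mathbb E_I[Z]\ge\tau.\tag{5}$$

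*The set $Y$ is consistent and $e^*\notin I$.* If $e^*\in I$, then $Z\le L$ throughout $\Omega_I$, contradicting (5). Suppose that $Y$ is not consistent. The long row contains the triples of $I$, so it is not an active regular set. By Lemma 8 it is not a clique. Since it meets $V$, it contains a non-adjacent pair with an end in $V$. Again $Z\le L$.

*The mean is large.* Now $I$ consists of the edges and some triples. The numbers of active and idle regular sets containing these triples are
$$K_0=\lambda\,2^{\ell-|Y|}\,\bar c(Y),\qquad K_1=2^{5\ell-|Y|}.$$
Since $|Z-\tau|\le L+1$, Lemma 9 gives
$$\sum_{\omega\in\Omega_I}(Z(\omega)-\tau)=W_0(z_0-\tau)\,(K_0-\theta K_1+\eta),\qquad|\eta|\le2(L+1)2^{-\ell}<1.\tag{6}$$
By the choice of $\Lambda$,
$$K_0-\theta K_1=2^{\ell-|Y|}\left(\lambda\,\bar c(Y)-\Lambda\big(2^{\ell-1}+\tfrac12\big)\right).\tag{7}$$
If $\bar c(Y)\le2^{\ell-1}$, then (7) is at most $-\Lambda/2\le-1$. The sum (6) is then negative, contradicting (5).

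(b) Let $I$ consist of all edges and, for each of the $\ell$ literals satisfied by $x$, one triple from the class of its true vertex. Equations (6) and (7) apply with $|Y|=\ell$ and $\bar c(Y)\ge2^{\ell-1}+1$. Thus (7) is at least $\Lambda/2-2^{\ell-1}-1\ge1$, and (5) holds. So the witnesses have p-values at least $1/Q$, while the edges have p-value $1$.

Every other $X\in\mathcal F_0$ lies in $S_0$, has frequency one in $P$, and meets at most three classes. At least $K_1/8$ of the $K_1$ idle sets contain it. Also $K_0\le\Lambda2^\ell\le2\theta K_1$, so by Lemma 9,
$$|\Omega_I|\le K_0W_0+K_1W_1+2^{-\ell}W_0\le4K_1W_1.$$
The p-value of $X$ is therefore at least $1/32\ge1/Q$. ∎

### 4.8 Proof of Theorem 4

**Proof** Let $R$ be the matrix of Section 4.2, and put
$$D=\begin{pmatrix}P&\mathbf 1\\ \mathbf 0&R\end{pmatrix},\qquad k=|E|+\ell.$$
The construction takes polynomial time.

The margins fix the number of ones in the upper right block minus the number in the lower left block. In $D$ this difference is as large as possible, so both blocks are constant on $\Omega$. Hence $\Omega$ is the product of the sample spaces of $P$ and $R$.

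If an itemset meets the columns of $P$, its frequency is that of its left part in the upper left block. Otherwise its frequency is a constant plus its frequency in the lower right block. So each frequent itemset has constant frequency, or is equivalent to a member of $\mathcal F_0$ or to a pair of columns of $R$. All pairs of columns of $R$ are frequent in $D$, and they are mutually inequivalent.

It follows that every $\Omega_I$ is a product as well, and that
$$Q\le N\le Q+2L+1\le2Q.$$
By (4), $k\le r^3\le N^\varepsilon$. The matrix has $O(A)=o(N)$ rows and columns.

Suppose that $c(x)>2^{\ell-1}$ for some $x$, and take $I$ from Lemma 10(b). By (R1), $q(I)=1/Q$, and every sample has an itemset with p-value $1/Q$. Hence $p(I)=1$.

Suppose that there is no such $x$, and let $|I|\le N^a<L$. The set $I$ imposes fewer than $L$ constraints on the block $P$, so Lemma 10(a) gives $q(I)<1/Q$. By (R2), only itemsets equivalent to members of $\mathcal F_0$ can have a p-value this small in any sample. The union bound yields
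$$p(I)\le|\mathcal F_0|\,q(I)<\frac{2L}{Q}=O(N^{a-1}).$$
This is below $N^{-b}$ for large $\ell$. ∎

### 4.9 Upper Bounds and Consequences

We use two classical results. Every #P function can be approximated within any constant factor in polynomial time with a $\Sigma_2^p$ oracle [13]. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ [15].

**Theorem 11.** *(a) Problem 3 is in $\mathrm{NP}^{\mathrm{PP}}$.*

*(b) Some $I$ with $|I|\le N$ has $p(I)=1$.*

*(c) For Problem 1, a solution and an estimate of the optimum, both within a factor $2N$, can be found in polynomial time with a $\Sigma_3^p$ oracle.*

**Proof** (a) Guess $I$. With a #P oracle, count the samples in $\Omega_I$ with $fr(X,\omega)\ge j$, for every $X$ and $j$. These counts make $T$ computable in polynomial time. One more query gives $p(I)$.

(b) Freezing one itemset from each equivalence class makes $T$ constant.

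(c) The value $q(I)$ is a minimum of polynomially many ratios of #P functions. With a $\Sigma_2^p$ oracle we can thus compute $\tilde q(I)$ with $q(I)/2\le\tilde q(I)\le q(I)$. A $\Sigma_3^p$ oracle lets us find a set $I$ of size at most $k$ that maximizes $\tilde q$. If $I^*$ is optimal, then by (1),
$$p(I)\ge\tilde q(I)\ge\tilde q(I^*)\ge\frac{p(I^*)}{2N}.\qquad∎$$

**Corollary 12.** *For every fixed rational $\alpha\in(0,1]$, Problem 3 is $\mathrm{NP}^{\mathrm{PP}}$-complete. For every $\varepsilon>0$, the optimal values of Problem 1, and of Problem 2 at level $\alpha$, are $\mathrm{NP}^{\mathrm{PP}}$-hard to approximate within $N^{1-\varepsilon}$.*

**Proof** In Theorem 4 we have $N^{-b}<\alpha$ for large instances. Take $b$ close to $1$ for Problem 1. For Problem 2, take $a$ close to $1$ and the exponent bounding $k$ close to $0$. Membership is Theorem 11(a). ∎

Both exponents are sharp. By Theorem 11(b), a positive optimum of Problem 2 always lies between $1$ and $N$. By Theorem 11(c), $\mathrm{NP}^{\mathrm{PP}}$-hardness of Problem 1 at factor $2N$ would collapse the polynomial hierarchy.

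## 5 EXPONENTIAL FACTORS AND A FIXED STATISTIC

Beyond the factor $2N$, Problem 1 drops into the polynomial hierarchy, but it remains hard for the second level. This also holds for the *total support*
$$T_{\rm sum}(\omega)=\sum_{X\in\mathcal F}fr(X,\omega),$$
which is easy to evaluate and does not depend on $I$.

**Theorem 13.** *(a) With the statistic $T_{\rm sum}$ and with $\alpha$ part of the input, Problem 3 is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*(b) There is a constant $\beta>0$ such that, for either statistic and for $m\times n$ matrices, it is $\Sigma_2^p$-hard to tell whether the optimum of Problem 1 is $1$ or at most $2^{-(mn)^\beta}$.*

**Proof** Take $\varphi$ and $c$ as before, with $\ell$ divisible by three. Introduce variables $o$, $x_i$, $x_i'$, $y_i$ and $w_{ij}$ for $i\le\ell$ and $j\le4\ell$, and one variable for each non-input gate of $\varphi$. Write a CNF formula of polynomial size expressing the following.

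- If $o=1$, then $x_i=x_i'$ for all $i$, the $y$ and gate variables equal $1$, and $w_{ij}=1$ whenever $x_i=1$.
- If $o=0$, then $x_i\ne x_i'$ for all $i$, the gate variables record an accepting evaluation of $\varphi(x,y)$, and every $w_{ij}$ other than $w_{11},\dots,w_{1\ell}$ equals $1$.

The all-one assignment is a solution, so we can list a positive literal first in every clause.

Form a graph $G$ with one part per variable, containing its two values, and one part per clause. The $j$th vertex of a clause part says that the $j$th literal is the first true one. Join consistent vertices in different parts. With $r$ parts, the $r$-cliques correspond bijectively to the solutions. Let $S_0$ be the clique of the all-one solution. Each of its vertices says only that one variable equals $1$.

Let $D$ be the graph matrix with $L=0$ and $M=4\ell+1$. Choose a polynomially bounded $A$ such that Lemma 6 applies with $\rho\le\frac12$. Put $k=|E|+\ell/3$, and let $|I|\le k$. By (2), $T_{\rm sum}(\omega)\ge T_{\rm sum}(D)$ holds exactly when the edges have total frequency $M|E|$ and the long row is $S_0$.

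Suppose that $I$ misses an edge. Then $q(I)\le2^{-4\ell}$ by Lemma 6. Also, $T_{\rm sum}(\omega)\ge T_{\rm sum}(D)$ forces some missing edge to have frequency at least $M$. So for $T_{\rm sum}$ we get $p(I)\le|E|2^{-4\ell}\le2^{-3\ell}$.

Suppose that $E\subseteq I$. The triples of $I$ fix a set $Y$ of at most $\ell$ variables to $1$, and every set of $\ell$ variables can be fixed in this way. By Lemma 7, the long row is a uniformly random clique among the $K(Y)$ solutions that respect $Y$. For $T_{\rm sum}$ we have $p(I)=1/K(Y)$. There are two cases.

*Case 1: $Y$ contains neither $x_i$ nor $x_i'$ for some $i$.* From a solution with $o=x_i=1$ we obtain at least $2^{3\ell}$ others, by setting $x_i=x_i'=0$ and choosing the $w_{ij}\notin Y$ freely. Different solutions give disjoint families. Hence $K(Y)\ge2^{3\ell}$, and the event $o=x_i=1$ has probability at most $2^{-3\ell}$.

*Case 2: $Y$ consists of one variable from each pair $x_i,x_i'$.* Then $Y$ encodes an assignment $x$, and $K(Y)=1+2^\ell c(x)$. Exactly one of these solutions has $o=1$.

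For $T_{\rm sum}$, the optimum is therefore $1/(1+2^\ell\min_xc(x))$. Deciding whether $\min_xc(x)<2^{\ell-1}$ is E-MAJSAT for $\neg\varphi$. Membership follows as in Theorem 11(a), which proves (a).

For (b), deciding whether $c(x)=0$ for some $x$ is $\Sigma_2^p$-complete. If there is such an $x$, the corresponding $I$ makes the frequencies of all frequent itemsets constant. Then $p(I)=1$ for both statistics.

Otherwise $p(I)\le2^{-\ell}$ for $T_{\rm sum}$. Moreover $q(I)\le2^{-\ell}$: in both cases above, this bounds the p-value of a triple of $S_0$ containing the vertices $o=1$ and $x_i=1$. By (1), $p(I)\le N2^{-\ell}$ for $T$. Since $N$ and $mn$ are polynomial in $\ell$, (b) follows. ∎

## 6 CONCLUSIONS AND FUTURE WORK

For the exact min-p test on 0–1 matrices with fixed margins, selecting itemset constraints is $\mathrm{NP}^{\mathrm{PP}}$-complete. Both optimization versions remain $\mathrm{NP}^{\mathrm{PP}}$-hard to approximate within $N^{1-\varepsilon}$. Exponential approximation of the best p-value is still $\Sigma_2^p$-hard, also for the total support.

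Two questions remain. Theorem 4 rests on exponentially small differences between itemset p-values, so it does not cover the Monte Carlo version of the statistic. We also do not know whether its condition $a+b<1$ can be relaxed to $a<1$ and $b<1$.
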